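# Optimistic Online Caching Without Knowing the Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of a batched optimistic caching policy depends on the batch size, because prediction errors can cancel inside a batch. We ask whether one policy can match the bound of the best batch size in hindsight, for arbitrary requests and predictions. We give a deterministic policy whose regret, for all batch sizes $\tau$ at once, is at most the larger of the known bound for size $\tau$ and $O(\sqrt\tau\log\tau)$. The second term does not depend on the horizon, the catalog or the cache size. Its order is optimal whenever the cache holds, and leaves out, at least $\log\tau$ files. A term of order $\sqrt\tau$ is necessary even with two batch sizes and a single forecast.

## 1. Introduction

Online learning provides caching policies that compete with the best static allocation on every request sequence [2]. Optimistic policies also use predictions, and their regret scales with the prediction error [3]. Faticanti and Neglia [1] extended this approach to batches. For a cache holding $k$ out of $N$ files, their Theorem 5.1 bounds the regret of Optimistic Bipartite Caching (OBC), updated every $\tau$ time-slots, by

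$$2\sqrt{2\min\{k,N-k\}\,V_\tau(T)}. \tag{1}$$

Here the horizon $T$ is a multiple of $\tau$, and $V_\tau(T)$ is the sum of the squared errors of the predicted batch totals.

The choice of $\tau$ can change the order of (1). Suppose that two files each receive half of the $\tau$ daily requests, in an unknown order, and that the forecast is always an even split. Then $V_\tau(T)=0$, whereas $V_1(T)=T/2$. Section 5.4 of [1] selects $\tau$ in advance, for Poisson arrivals and two specific predictors. Without such a model, the best size is known only in hindsight. *How much does it cost not to know the batch size?*

The difficulty is that a batched policy can be judged only when its batch ends. Until then it may lag by $\Omega(\tau)$ even with exact predictions, and different sizes end their batches at different times. Our contributions are as follows.

*1)* We combine any $K$ batch sizes not exceeding $n$ at an additive cost $O(\sqrt n\log K)$, whatever the horizon.

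*2)* We design a policy with no input parameters whose regret is at most the larger of (1) and $O(\sqrt\tau\log\tau)$, for every $\tau$ simultaneously.

*3)* We prove matching lower bounds when $\min\{k,N-k\}$ is at least logarithmic in the batch size.

*4)* We show that a cost $\Omega(\sqrt\tau)$ remains when just two sizes share one forecast, even if the policy may exceed (1) by any constant factor.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the policies, Section 5 proves the bounds, and Section 6 concludes.

## 2. Related Work

Regret analysis of caching began with [2], and batches without predictions were studied in [4]. Mhaisen et al. [3, 5] brought optimistic Follow-The-Regularized-Leader (FTRL) [6, 7] to caching, and [5] shows that the square-root dependence on the error is necessary. In these works and in [1], the guarantee refers to one update schedule. Qiao and Wu [8] let an adversary impose the schedule, rather than competing with the best one.

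Several methods learn the best of many predictors [6, 9, 10]. Their predictors forecast the same quantity on the same clock, so forecasts can be averaged and scored together. Totals over overlapping batches of different lengths cannot be treated in this way.

One can instead combine the policies. Exponential weights [11] adds $O(\sqrt{T\log K})$, which erases the benefit of good predictions. The closest result we know is the randomized combiner of Bhaskara et al. [12], which loses a factor $O(\log K)$ on bounds that hold over every interval. Extending (1) to every interval adds $O(\tau)$, so that combiner yields $O\big(\log K\cdot\min_\tau(\sqrt{kV_\tau}+\tau)\big)$. We remove the logarithm from the main term, replace $\tau$ by $\sqrt\tau$, and need no finite list of sizes.

Our construction uses several known ideas. The base policies are optimistic FTRL. The weights are derivatives of a potential [11], with a parameter fixed by an implicit equation as in [13]. Geometrically growing budgets appear in [12]. The rule that mixes in a backup policy is the asymmetric product update of [14, 15]; see also [16]. The new ingredients are the age-dependent weights of Section 4.2 and the reserve of Section 4.3, which remove the dependence on $T$.

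## 3. System Description and Problem Formulation

### 3.1 System Model

We use the model of [1]. "Time $t$" means the end of slot $t$, and $\|\cdot\|$ is the Euclidean norm.

**Cache State.** Let $1\le k<N$. Before slot $t$ the policy selects a state $\mathbf x_t$ in
$$\mathcal X=\Big\{\mathbf x\in[0,1]^N:\sum_i x_i=k\Big\}.$$
We write $\rho^2=k(N-k)/N\le\min\{k,N-k\}$.

**Cost Function.** In slot $t$, file $i$ is requested $r_{t,i}$ times and the cost is $\sum_iw_ir_{t,i}(1-x_{t,i})$. Equivalently, the policy collects the *gain* $\langle\mathbf v_t,\mathbf x_t\rangle$, where $v_{t,i}=w_ir_{t,i}$. Let $\mathbf S_t=\mathbf v_1+\dots+\mathbf v_t$, and define
$$h(\mathbf z)=\max_{\mathbf x\in\mathcal X}\langle\mathbf z,\mathbf x\rangle,\qquad \operatorname{sp}(\mathbf z)=\max_{\mathbf x,\mathbf y\in\mathcal X}\langle\mathbf z,\mathbf x-\mathbf y\rangle .$$

*Assumption 1.* In one slot, the costs of two states differ by at most one: $\operatorname{sp}(\mathbf v_t)\le1$.

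This assumption fixes the unit of cost and is in force throughout. It holds, for instance, with one request per slot and $0\le w_i\le1$.

**Predictions.** The *checkpoints* of batch size $\tau$ are the times $0,\tau,2\tau,\dots$ At each checkpoint $s$, the policy receives a prediction $\tilde{\mathbf v}^\tau_s$ of $\mathbf S_{s+\tau}-\mathbf S_s$. Predictions are arbitrary. They may be sums of one per-slot forecast, or they may be produced separately for each size, as with the previous-batch predictor of [1]. The error of size $\tau$ is
$$V_\tau(t)=\sum_{s\in\{0,\tau,2\tau,\dots\},\ s+\tau\le t}\|\mathbf S_{s+\tau}-\mathbf S_s-\tilde{\mathbf v}_s^\tau\|^2 .$$
We may assume $\operatorname{sp}(\tilde{\mathbf v}^\tau_s)\le\tau$. This inequality defines a closed convex set containing the true total, so projecting onto it cannot increase the error.

### 3.2 Batch Selection Problem

The regret on a given sequence is
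$$R_T=h(\mathbf S_T)-\sum_{t=1}^T\langle\mathbf v_t,\mathbf x_t\rangle .$$
We seek one policy whose regret, for every $\tau$ and every checkpoint $T$ of $\tau$, exceeds (1) by at most some $H(\tau)$. The policy may change state in any slot. The goal is to find the smallest possible order of $H$.

## 4. Optimistic Caching Across Batch Sizes

### 4.1 Batched Experts

Let $\psi(\mathbf x)=\frac12\|\mathbf x-\frac kN\mathbf 1\|^2$, which lies in $[0,\rho^2/2]$ on $\mathcal X$. For $\sigma>0$ define
$$\Phi_\sigma(\mathbf z)=\max_{\mathbf x\in\mathcal X}\{\langle\mathbf z,\mathbf x\rangle-\sigma\psi(\mathbf x)\}.$$
This function is nonincreasing in $\sigma$, vanishes at $\mathbf z=\mathbf 0$, and satisfies
$$0\le h-\Phi_\sigma\le\sigma\rho^2/2. \tag{2}$$
The *deficit* of a policy over $(s,t]$ is $\Phi_\sigma(\mathbf S_t)-\Phi_\sigma(\mathbf S_s)$ minus its gain in those slots. By Assumption 1, it grows by at most one per slot.

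During the batch starting at time $s$, *expert* $(\tau,\sigma)$ holds the maximizer $\mathbf y$ in $\Phi_\sigma(\mathbf S_s+\tilde{\mathbf v}_s^\tau)$. Its *gap* at time $t$ is
$$b=\Phi_\sigma(\mathbf S_t)-\langle\mathbf S_t,\mathbf y\rangle+\sigma\psi(\mathbf y)\ge0 .$$
In each slot, the gap changes by the expert's deficit in that slot.

We view a checkpoint as two steps. First the expert *settles*: the gap is added to its *debt* $L$, initially zero, and is set to zero. Then the gap is raised to its value for the new state. All experts run from time $0$.

### 4.2 Gap-Balancing Combiner (GBC)

GBC mixes $K$ experts with a common $\sigma$ and batch sizes at most $n$. It can start at any time, and experts may be deleted as long as one remains. Set $\varepsilon=1/20$, $\gamma=\varepsilon/(2\sqrt n)$, and
$$\varphi(u)=\begin{cases}e^{u+\varepsilon}-1-\varepsilon,&u<-\varepsilon,\\ u,&|u|\le\varepsilon,\\ e^{u-\varepsilon}-1+\varepsilon,&u>\varepsilon.\end{cases}$$
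Let $\pi_j\propto e^{-\gamma L_j}$ be a probability vector. Let $a_j=1+\varepsilon\,\mathrm{age}_j/n$, where $\mathrm{age}_j\le n$ counts the slots since the last checkpoint of expert $j$.

Before each slot, GBC finds the number $B$ such that
$$\sum_j\pi_j\min\{\varphi(u_j),\,a_j\varphi(u_j)\}=0,\qquad u_j=\gamma(B-b_j). \tag{3}$$
The left side is continuous and strictly increasing in $B$. The root is therefore unique, and it lies between the smallest and the largest gap. GBC plays $\sum_jp_j\mathbf y_j$, with probabilities
$$p_j\propto\pi_j\alpha_j\varphi'(u_j),\qquad \alpha_j=\begin{cases}a_j,&u_j<0,\\1,&u_j\ge0.\end{cases} \tag{4}$$

With $\varphi(u)=e^u-1$ and $a_j=1$, this would be exponential weights, which loses a second-order term in every slot. The linear piece of $\varphi$ removes that loss when the gaps are close. When they are not, $a_j$ gradually favors the lagging experts. This is profitable because a lagging expert must either catch up by its next checkpoint or record the lag as debt.

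### 4.3 Multi-Timescale Optimistic Caching (MTOC)

To dispense with $n$ and $\sigma$, we use *levels* $m=0,1,\dots$ with
$$\ell_m=10^6\Big(\frac32\Big)^m,\quad \sigma_m=\frac{64\ell_m}{9\rho^2},\quad n_m=\Big\lfloor\Big(\frac{\ell_m}{10^4\ln\ell_m}\Big)^2\Big\rfloor,\quad\Theta_m=1.18\,\ell_m .$$
Level $m$ consists of the experts $(\tau,\sigma_m)$ with $\tau\le n_m$. Its deficits refer to $\Phi_m:=\Phi_{\sigma_m}$. Such an expert is *alive* while $V_\tau(t)\le2\sigma_m\ell_m$. A size alive at one level is alive at all higher levels.

Moving up only after a level has died out is too slow, since its last batch can cost $\Omega(n_m)$. We therefore start the next level as a backup whenever the deficit becomes large. Every false alarm has a small cost, which a *reserve* pays for.

The *pool* of level $m$ consists of the live experts of all levels $l\ge m$ with $\ell_l\le\ell_m^2$. A pool expert $j$ of level $l$ has score
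$$\nu_j=h(\mathbf S_t)-\Phi_l(\mathbf S_t)+b_j+L_j .$$
The reserve mixes the pool with weights proportional to $\exp(\nu_j/\ell_m^4)$. It thus slightly favors the experts that have done worse.

MTOC is the policy $\mathcal P_0$ of Algorithm 1, launched at time $0$.

> **Algorithm 1.** Policy $\mathcal P_m$ launched at time $s$. Write $\ell,n,\Theta$ for $\ell_m,n_m,\Theta_m$.
>
> 1. If level $m$ has no live expert, act as $\mathcal P_{m+1}$ launched at $s$.
> 2. Run GBC with parameter $n$ on the live experts of level $m$, deleting those that die. Let $D_t$ be its deficit over $(s,t]$. The *primary* state gives share $1-\ell^{-8}$ to GBC and $\ell^{-8}$ to the reserve.
> 3. Slot $t$ is an *alarm slot* if $D_{t-1}>\Theta$. An *alarm* is a maximal run of such slots. Outside alarms, play the primary state.
> 4. When an alarm begins, launch a fresh copy of $\mathcal P_{m+1}$ as the *backup* for that alarm. Let $d_t$ be its gain minus the primary gain. Play the primary state up to and including the first slot of the alarm with $|d_t|>2/\ell$. That slot *arms* the alarm and sets $z=\ell^{-20}$. In each later slot of the alarm, give share $z/(1+z)$ to the backup and the rest to the primary state. Then multiply $z$ by $1+d_t/(2\sqrt n)$.
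> 5. If the last expert of level $m$ dies at time $t$, hand over permanently. Control passes to the backup if slot $t$ was an alarm slot, and otherwise to $\mathcal P_{m+1}$ launched at $t$.

The recursion is finite at every time. Sufficiently high levels have a live expert, and a level-$l$ copy needs more than $\ell_l$ slots to raise an alarm.

## 5. Performance Analysis

### 5.1 Regret bound of GBC

**Lemma 5.1.** *Expert $(\tau,\sigma)$ always has $b\le2\tau$ and $L\le V_\tau(t)/(2\sigma)$.*

*Proof.* Let $\hat{\mathbf S}=\mathbf S_s+\tilde{\mathbf v}^\tau_s$, and let $\mathbf y^*$ be the maximizer in $\Phi_\sigma(\mathbf S_t)$. The objective that defines $\mathbf y$ is $\sigma$-strongly concave, so
$$b\le\langle\mathbf S_t-\hat{\mathbf S},\mathbf y^*-\mathbf y\rangle-\frac\sigma2\|\mathbf y^*-\mathbf y\|^2 .$$
The right side is at most $\operatorname{sp}(\mathbf S_t-\hat{\mathbf S})\le2\tau$. It is also at most $\|\mathbf S_t-\hat{\mathbf S}\|^2/(2\sigma)$. Summing the second estimate over the ends of the batches bounds $L$. ∎

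**Theorem 5.2.** *Let GBC start at time $s$, and let $t\ge s$ be a checkpoint of an expert $j$ that has not been deleted. Then the deficit of GBC over $(s,t]$ is at most*
$$\tfrac76L_j+50\sqrt n\,\ln(eK),$$
*where $L_j$ is the debt after settling at time $t$.*

*Proof.* Define the potential
$$F=\tfrac76\Lambda+B,\qquad \Lambda=-\frac1\gamma\ln\Big(\frac1K\sum_ie^{-\gamma L_i}\Big),$$
where the sum is over the remaining experts and $K$ stays fixed. Both $\Lambda$ and $B$ are nonnegative. We show that $F$ grows at least as much as the deficit, and then bound $F$.

*Step 1: properties of $\varphi$.* The function $\varphi$ is continuously differentiable, $\ln\varphi'$ is 1-Lipschitz, and
$$|\varphi'-1-\varphi|\le\varepsilon,\qquad\varphi>-(1+\varepsilon). \tag{5}$$
Put $\zeta=\varepsilon/(3n)$. For $|u'-u|\le\gamma$ we claim that
$$\varphi(u')\le\varphi(u)+\varphi'(u)(u'-u)+\frac{\zeta}{1+\varepsilon}|\varphi(u')|. \tag{6}$$
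If $|u'|\le\varepsilon/2$, then $\varphi$ is linear between $u$ and $u'$, because $\gamma\le\varepsilon/2$. Otherwise $|\varphi(u')|\ge\varepsilon/2$. Then, almost everywhere between the two points, (5) gives
$$\varphi''\le e^\gamma\varphi'(u')\le e^\gamma(2/\varepsilon+3)|\varphi(u')| .$$
The Taylor remainder is thus at most $1.2(\gamma^2/\varepsilon)|\varphi(u')|=0.9\,\zeta|\varphi(u')|$, which proves (6).

*Step 2: a slot.* Let the gaps change by $\Delta_i$. These numbers differ from each other by at most one, and the deficit of GBC changes by $\bar\Delta=\sum_ip_i\Delta_i$. Set $u_i'=u_i+\gamma(\bar\Delta-\Delta_i)$ and
$$P_\pm=\sum_i\pi_i\max\{\pm\varphi(u_i'),0\},\qquad X=\sum_i\pi_i\min\{\varphi(u'_i),a_i\varphi(u_i')\}.$$
By (3) and (4),
$$\sum_i\pi_i\alpha_i\varphi(u_i)=0,\qquad\sum_i\pi_i\alpha_i\varphi'(u_i)(u_i'-u_i)=0 .$$
Hence (6) gives
$$X\le\sum_i\pi_i\alpha_i\varphi(u_i')\le\zeta(P_++P_-).$$
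We also have $P_+\le X+(1+\varepsilon)P_-$, so
$$X\le\frac{\zeta(2+\varepsilon)}{1-\zeta}P_-\le\frac\varepsilon nP_- .$$
The slot raises each $a_i$ by $\varepsilon/n$. The new left side of (3), evaluated at $B+\bar\Delta$, is therefore $X-\frac\varepsilon nP_-\le0$. So the new root is at least $B+\bar\Delta$, and $F$ changes by at least $\bar\Delta$.

*Step 3: checkpoints and deletions.* For any $\boldsymbol\alpha\in\prod_i\{1,a_i\}$, let $B_{\boldsymbol\alpha}$ be the root of $\sum_i\pi_i\alpha_i\varphi(u_i)=0$, and put $F_{\boldsymbol\alpha}=\frac76\Lambda+B_{\boldsymbol\alpha}$. The left side of (3) is the minimum of these increasing functions, so $F=\max_{\boldsymbol\alpha}F_{\boldsymbol\alpha}$.

At the root $B_{\boldsymbol\alpha}$, (5) gives $G:=\sum_i\pi_i\alpha_i\varphi'(u_i)\ge1-\varepsilon$. Implicit differentiation yields
$$\frac{\partial F_{\boldsymbol\alpha}}{\partial b_i}=\frac{\pi_i\alpha_i\varphi'(u_i)}G\ge0,\qquad\frac{\partial F_{\boldsymbol\alpha}}{\partial L_i}=\pi_i\Big(\frac76+\frac{\alpha_i\varphi(u_i)}G\Big).$$
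Using (5) again,
$$\frac{\partial F_{\boldsymbol\alpha}}{\partial L_i}-\frac{\partial F_{\boldsymbol\alpha}}{\partial b_i}\ge\pi_i\Big(\frac76-\frac{(1+\varepsilon)^2}{1-\varepsilon}\Big)\ge0 .$$
Thus $F$ does not decrease when gap is converted into debt, when a gap is raised, or when a debt is raised. Deletion is the limit $L_i\to\infty$. Finally, reset the age of expert $i$ just after it settles. At that moment $b_i=0$, so $u_i\ge0$ and the root of (3) is unchanged.

*Step 4: the value of $F$.* Consider the moment at time $t$ when $j$ has just settled, so that $u_j=\gamma B\ge0$. By (3) and (5), $\pi_j\varphi(u_j)\le(1+\varepsilon)^2$. Since $\varphi(u)\ge e^{u-\varepsilon}-1$ for $u\ge0$,
$$\pi_je^{\gamma B}\le e^\varepsilon\big(1+(1+\varepsilon)^2\big)<e .$$
Now $\pi_j=e^{\gamma(\Lambda-L_j)}/K\le1$. It follows that $\Lambda+B$ and $\Lambda$ are both at most $L_j+\ln(eK)/\gamma$. Hence
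$$F\le\tfrac76\big(L_j+40\sqrt n\ln(eK)\big).$$
The potential was nonnegative at time $s$, so Steps 2 and 3 complete the proof. ∎

This already solves the problem for a finite list of sizes and a known error budget.

**Corollary 1.** *Fix $V>0$ and run GBC from time $0$ with $\sigma=\sqrt{7V/6}/\rho$. If $T$ is a checkpoint of a listed size $\tau$ with $V_\tau(T)\le V$, then*
$$R_T\le\rho\sqrt{7V/6}+50\sqrt n\ln(eK).$$

The corollary follows from (2), Lemma 5.1 and Theorem 5.2.

### 5.2 Regret bound of MTOC

The next three lemmas concern one copy of $\mathcal P_m$, launched at a time $s$ when level $m$ has a live expert, and followed up to its handover. We use the notation of Algorithm 1 and the inequality $\sqrt n\ln\ell\le10^{-4}\ell$.

A live expert of level $m$ has debt at most $\ell$ by Lemma 5.1. Since $\ln(en)\le2\ln\ell$, Theorem 5.2 gives
$$D_t\le\tfrac76\ell+\tfrac1{100}\ell\le\Theta\quad\text{at every checkpoint of a live level-}m\text{ expert}. \tag{7}$$
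In particular, every alarm has at most $n$ slots.

**Lemma 5.3.** *Over any initial part of an alarm, the gain of the copy is at least the backup's gain minus $0.0041\ell$. It is also at least the primary gain minus $\ell^{-19}$, and it equals the primary gain if the alarm has not been armed.*

*Proof.* Let $\eta=1/(2\sqrt n)$ and $\mu=\ell^{-20}$. In a slot after arming, the copy gains $d_tz/(1+z)$ more than the primary state, and $1+z$ is multiplied by $1+\eta d_tz/(1+z)$. The total excess over the primary gain is therefore at least
$$\frac1\eta\ln\frac{1+z}{1+\mu},$$
with $z$ at its final value. This is at least $-\mu/\eta\ge-\ell^{-19}$.

Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, it is also at least
$$\sum_td_t-\eta n-\frac1\eta\ln\frac2\mu,$$
where the sum covers the slots after arming. Over the earlier slots, $d_t$ sums to at most $2n/\ell+1\le2\sqrt n$. The total loss against the backup is thus at most $40\sqrt n\ln\ell+4\sqrt n\le0.0041\ell$. ∎

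Let $\delta_t\le1$ be the difference between the largest and smallest gains of pool experts in slot $t$.

**Lemma 5.4.** *With $U=\ell^4$, the deficit of the reserve over $(s,t]$ is at most*
$$4U^2-\frac1{33U^2}\sum_{i=s+1}^t\delta_i^2 .$$

*Proof.* The pool has at most $\sum_{l:\,\ell_l\le\ell^2}n_l\le U$ members. Remove a dying expert just before it settles. By (2) and Lemma 5.1, every score then lies in $[0,U]$, since $\frac{32}9\ell_l+2n_l+\ell_l\le U$. So each reserve weight is at least $1/(eU)$, and
$$Y=U\ln\sum_je^{\nu_j/U}\in[0,U^2].$$

In slot $i$, score $j$ changes by $\Delta_j=h(\mathbf S_i)-h(\mathbf S_{i-1})-\langle\mathbf v_i,\mathbf y_j\rangle$. Under the reserve weights, $\operatorname{Var}\Delta\ge\delta_i^2/(2eU)$. Use $e^x\ge1+x+x^2/3$ on $[-1,1]$ and $\ln(1+x)\ge x/2$ on $[0,1]$. The change in $Y$ is then
$$U\ln\mathbb E\,e^{\Delta/U}\ge\mathbb E\Delta+\frac{\operatorname{Var}\Delta}{6U}\ge\mathbb E\Delta+\frac{\delta_i^2}{33U^2}.$$
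Checkpoints do not lower scores. Each of the at most $U$ removals lowers $Y$ by at most $U\ln(1+e)\le2U$.

Summing, $h(\mathbf S_t)-h(\mathbf S_s)$ minus the gain of the reserve is at most $3U^2-\sum_i\delta_i^2/(33U^2)$. By (2), replacing $h$ with $\Phi_m$ adds at most $\frac{32}9\ell\le U^2$. ∎

**Lemma 5.5.** *If $D_t\le\Theta+1$, the deficit of the copy over $(s,t]$ is at most $\Theta+5$.*

*Proof.* We first show that a slot $i$ that arms an alarm has $\delta_i>1/\ell$.

During the alarm, level $m$ has a live expert, and hence so does every higher level. No nested backup has therefore skipped a level or handed over. A nested copy of level $l$ can have launched its own backup only if $\ell_l<n$. Thus all nested copies have $\ell_l\le\frac32\max\{\ell,n\}\le\ell^2$, and their GBC states are mixtures of pool experts.

The backup's state is a mixture of the primary states of these copies. So it is a mixture of pool experts, except for a share of at most $\ell^{-8}$ held by their reserves. The primary state of level $m$ is itself a mixture of pool experts. Consequently
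$$2/\ell<|d_i|\le\delta_i+\ell^{-8},$$
which gives $\delta_i>1/\ell$.

Suppose that $M$ alarms have been armed by time $t$. By Lemmas 5.3 and 5.4, the deficit of the copy is at most
$$(1-\ell^{-8})D_t+4-\frac{M}{33\,\ell^{18}}+\frac M{\ell^{19}}\le\Theta+5 .\qquad∎$$

**Theorem 5.6.** *There is a universal constant $C$ such that, for all requests and predictions, every $\tau\ge1$ and every multiple $T$ of $\tau$,*
$$R_T(\mathrm{MTOC})\le\max\Big\{2\sqrt{2\min\{k,N-k\}\,V_\tau(T)},\ \ C\sqrt\tau\,\ln(e\tau)\Big\}.$$

*Proof.* Let $m^*$ be the lowest level that contains size $\tau$ and at which this size is alive at time $T$. We claim that, for $m\le m^*$ and $s\le T$, a copy of $\mathcal P_m$ launched at $s$ gains over $(s,T]$ at least
$$\Phi_{m^*}(\mathbf S_T)-\Phi_m(\mathbf S_s)-\frac{32}{27}\sum_{l=m}^{m^*}\ell_l. \tag{8}$$

We use downward induction on $m$. For $m=m^*$ there is no handover, and $D_T\le\Theta_m$ by (7). Lemma 5.5 then gives (8).

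Let $m<m^*$, and recall that $\Phi_m\ge\Phi_{m+1}\ge\Phi_{m^*}$. If level $m$ has no live expert at time $s$, the induction hypothesis gives (8). If there is no handover by time $T$ and slot $T$ is not an alarm slot, then $D_T\le\Theta_m+1$ and Lemma 5.5 gives (8).

In the remaining case, some copy of $\mathcal P_{m+1}$ has taken over or is the backup in slot $T$. Let $s'$ be its launch time. Slot $s'$ was not an alarm slot, so $D_{s'}\le\Theta_m+1$. By Lemma 5.5, the gain over $(s,s']$ is at least
$$\Phi_m(\mathbf S_{s'})-\Phi_m(\mathbf S_s)-\Theta_m-5 .$$
By Lemma 5.3, the gain over $(s',T]$ is at least that of the copy of $\mathcal P_{m+1}$ minus $0.0041\ell_m$. Apply the induction hypothesis to that copy and add the two estimates. Since $\Theta_m+5+0.0041\ell_m\le\frac{32}{27}\ell_m$, we obtain (8).

Now take $m=s=0$. By (2) and $\sum_{l\le m^*}\ell_l\le3\ell_{m^*}$,
$$R_T\le\frac{\sigma_{m^*}\rho^2}2+\frac{32}9\ell_{m^*}=\frac{64}9\ell_{m^*}.$$
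If $m^*=0$, this is below $10^7$. Otherwise let $m=m^*-1$, so that $R_T\le\frac{32}3\ell_m$. Level $m$ fails for one of two reasons.

- If $V_\tau(T)>2\sigma_m\ell_m=128\ell_m^2/(9\rho^2)$, then $R_T\le2\sqrt{2\rho^2V_\tau(T)}$.
- If $\tau>n_m$, then $\ell_m<10^4\sqrt\tau\ln\ell_m$. As $\ln\ell_m\le\sqrt{\ell_m}$, we get $\ell_m<10^8\tau$, and hence $\ell_m\le19\cdot10^4\sqrt\tau\ln(e\tau)$.

The theorem holds with $C=10^7$. ∎

We have not optimized $C$. Once (1) exceeds $C\sqrt\tau\ln(e\tau)$, MTOC has the bound of [1] with no additional term. If the predictions of some size are exact, the regret at its checkpoints stays $O(\sqrt\tau\ln(e\tau))$ forever.

### 5.3 Lower bound

The expected state of a randomized policy defines a deterministic policy with the same expected cost. It is therefore enough to prove lower bounds for deterministic policies.

We take $w_i=1/2$ for all files. A slot has *type* $\xi\in\{-1,0,1\}$ *on pair* $i$ if files $2i-1$ and $2i$ receive $1+\xi$ and $1-\xi$ requests, and every other file receives one. The gain of $\mathbf x$ is then
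$$\frac k2+\frac\xi2\,(x_{2i-1}-x_{2i}), \tag{9}$$
so Assumption 1 holds. We omit the common term $k/2$ below.

**Theorem 5.7.** *Let $n\ge16$ and $1\le q\le\min\{k,N-k,\frac12\log_2n\}$ be integers. There are predictions, all fixed in advance, with the following property. For every policy, some request sequence and some size $\tau\in\{n,\dots,n+2^q-1\}$ satisfy*
$$V_\tau(q\tau)=0\qquad\text{and}\qquad R_{q\tau}\ge\frac{q\sqrt n}7 .$$

*Proof.* Let $J=\lfloor n/4\rfloor\ge n/5$. For $i=1,\dots,q$, *window* $i$ consists of the $2J$ slots ending at time $in$. Since $q2^q\le n/2$, every listed size satisfies $(i-1)\tau\le in-2J$ and $in\le i\tau$. So window $i$ lies inside the $i$-th batch of every listed size.

The first $J$ slots of window $i$ have independent uniform types $\pm1$ on pair $i$. Let $Z_i$ be their sum and $\kappa_i$ its sign, with $\kappa_i=1$ if $Z_i=0$. The next $J-|Z_i|$ slots have type $\kappa_i$ on pair $i$. All other slots have type $0$. The total of the $i$-th batch of size $\tau$ is then
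$$\frac\tau2\mathbf 1+\frac{\kappa_iJ}2(\mathbf e_{2i-1}-\mathbf e_{2i}).$$
Assign the $2^q$ sign vectors to the $2^q$ sizes, and let each size predict the totals given by its own vector. All other predictions are zero. On every outcome, one listed size has $V_\tau(q\tau)=0$.

Because $q\le\min\{k,N-k\}$, a static state can hold the more requested file of each pair and omit the other. It gains $qJ/2$. The policy has expected gain zero on the slots with independent types, and gains at most $(J-|Z_i|)/2$ on the rest of window $i$. Khintchine's inequality $\mathbb E|Z_i|\ge\sqrt{J/2}$ [17] gives
$$\mathbb E R_{qn}\ge\frac12\sum_{i=1}^q\mathbb E|Z_i|\ge q\sqrt{n/40}\ge\frac{q\sqrt n}7 .$$
Some outcome has at least this regret, and the regret does not change after time $qn$. ∎

With $K=2^q$, this matches the additive term of Corollary 1. With $q=\lfloor\frac12\log_2n\rfloor$, it matches Theorem 5.6.

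**Corollary 2.** *Let $n\ge16$ and $\min\{k,N-k\}\ge\frac12\log_2n$. The smallest additive overhead with which one policy can match (1) for all $\tau\le2n$ is of order $\sqrt n\log n$, up to universal constants.*

### 5.4 Lower bound with a single forecast

Theorem 5.7 uses predictors that disagree. We now show that the choice of timescale has a cost even when every prediction is a sum of one per-slot forecast.

**Theorem 5.8.** *Let $A\ge1$, $q=\lceil2A^2\rceil$ and $\tau\ge4q^2$. There is a per-slot forecast, known in advance, with the following property. If a policy guarantees*
$$R_t\le A\sqrt{V_{\tau'}(t)}+H$$
*for both sizes $\tau'\in\{\tau,(q+2)\tau\}$, at all their checkpoints and on all request sequences, then $H\ge\sqrt\tau/16$.*

*Proof.* All types $\xi_t$ are on pair $1$. Define
$$\lambda_t=\frac{1+x_{t,1}-x_{t,2}}2\in[0,1],\qquad Z_t=\sum_{i\le t}\xi_i,\qquad W_t=\sum_{i\le t}\lambda_i\xi_i .$$
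By (9), $R_t=\max\{Z_t,0\}-W_t$. Let $T=(q+2)\tau$. The forecast is type $-1$ in the last $\tau$ slots up to $T$, and type $0$ elsewhere.

Put $c=\lfloor\sqrt\tau/(2q)\rfloor\ge\sqrt\tau/(4q)$. In each of the first $q$ batches of size $\tau$, draw independent uniform types $\pm1$ until their sum reaches $c$, and then use type $0$ for the rest of the batch. A batch *fails* if it ends before the sum reaches $c$. Stop this process at the end of the first failed batch, or at $q\tau$ if none fails, and call that time $t^*$. Up to $t^*$, $W$ is a martingale, so $\mathbb EW_{t^*}=0$.

By the reflection principle, the failure probability of a batch equals the probability that a simple random walk of $\tau$ steps ends in $[-c,c)$. This interval contains $c$ values of the right parity, each of probability at most $1/\sqrt\tau$. Hence no batch fails with probability at least $1-qc/\sqrt\tau\ge1/2$.

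On every outcome $|Z_{t^*}|\le\tau$, and at least $2\tau$ slots remain. We can therefore complete the sequence with types $-1$ and $0$ so that $Z_T=-\tau$. The total of the long batch is then predicted exactly, which forces $-W_T=R_T\le H$. These last slots cannot increase $W$, so $W_{t^*}\ge-H$ on every outcome.

If no batch fails, then $Z_{t^*}=qc$ and $V_\tau(t^*)=qc^2/2$. The guarantee for size $\tau$ gives
$$W_{t^*}\ge qc-Ac\sqrt{q/2}-H\ge\frac{qc}2-H .$$
Taking expectations, $0\ge qc/4-H$. Thus $H\ge\sqrt\tau/16$. ∎

The factor $A$ may be as large as a constant times $\tau^{1/4}$. Even such a large multiplicative loss cannot replace the additive term.

## 6. Conclusions

We showed that the batch size of an optimistic cache need not be selected in advance. One policy attains the OBC bound for every size $\tau$, up to a term $O(\sqrt\tau\log\tau)$ that is independent of the horizon and of the dimensions of the system. This order is optimal when $\min\{k,N-k\}$ is at least logarithmic in $\tau$. For the remaining cache sizes, and for predictions derived from one forecast, our bounds leave a gap of at most a factor $\log\tau$.

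These results concern the effect of batching on regret, and not its computational savings. MTOC simulates many experts, may update the cache in every slot, and has a large additive constant. Obtaining the same guarantee with a lighter policy remains open.
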